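# Minimax lower bounds for the critical values of simultaneous confidence bands

Claude

*Autonomous unpublished manuscript*

**Abstract.** The critical value of a simultaneous confidence band is usually computed by Gaussian approximation or by the bootstrap. We ask how well it can be computed by any method. The model consists of $n$ i.i.d. vectors in $\mathbb R^p$ with coordinates bounded by $B\ge3$, variances in $[1,3]$ and unrestricted correlations. The statistic is the largest absolute deviation of the sample means, studentized or not. For large $n$ and $p$, every estimator of its distribution function has worst-case Kolmogorov risk at least a constant times $\min\{1,B(\log^3p/n)^{1/2}\}$. If $p$ is at least a power of $n$, the same bound holds for the worst-case coverage error of every critical value that satisfies a weak nontriviality condition. For fixed $B$, the restriction $\log p=o(n^{1/3})$ of the Gaussian theory is therefore necessary for uniformly consistent estimation by any procedure.

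We also prove lower bounds for unstudentized bands for probabilities. Over any class of sets whose VC dimension is of larger order than $(n\log n)^{1/2}$, the law of the supremum cannot be estimated uniformly. For two proportions, no critical value confined to a fixed compact subset of $(0,\infty)$ has uniform coverage error $o((n\log n)^{-1/2})$.

## 1. Introduction

Let $X_1,\dots,X_n$ be i.i.d. vectors in $\mathbb R^p$ with unknown law $P$ and mean $\mu$. The coordinates may be the values of any finite class of functions, such as a kernel on a grid of locations and bandwidths. We study bands of the form
$$
\mathcal C_n(j)=\Big[\bar X_j-\frac{\hat c\,w_j}{\sqrt n},\ \bar X_j+\frac{\hat c\,w_j}{\sqrt n}\Big],\qquad j=1,\dots,p, \tag{1}
$$
where either $w_j\equiv1$ or $w_j=\hat\sigma_j$, the sample standard deviation with divisor $n$. A *critical value* $\hat c$ is any function of the data and of independent auxiliary randomness. The band covers $\mu$ when
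$$
T_n:=\max_{j\le p}\frac{\sqrt n\,|\bar X_j-\mu_j|}{w_j}\le\hat c .
$$
Let $F_P$ be the distribution function of $T_n$ and $c_P(\alpha)$ its $(1-\alpha)$-quantile. For a model $\mathcal P$ and a fixed $\alpha\in(0,1)$, define the *coverage error* and the *minimax risk*
$$
\mathrm{CE}(\hat c,\mathcal P):=\sup_{P\in\mathcal P}\big|\mathrm P_P(T_n\le\hat c)-(1-\alpha)\big|,\qquad
\mathcal R_n(\mathcal P):=\inf_{\hat F}\sup_{P\in\mathcal P}\mathrm E_P\|\hat F-F_P\|_\infty .
$$
Following [15], $\hat c$ is *asymptotically honest* if $\liminf_n\inf_{P\in\mathcal P}\mathrm P_P(T_n\le\hat c)\ge1-\alpha$.

Chernozhukov, Chetverikov and Kato [4] showed that a valid critical value can be computed without a limit distribution for $T_n$. They couple the statistic to a Gaussian supremum and then use their anti-concentration inequality: for a centered Gaussian vector $G$ with unit variances,
$$
\sup_x\mathrm P\Big(\big|\max_j|G_j|-x\big|\le\epsilon\Big)\le4\epsilon(a+1),\qquad a=\mathrm E\max_j|G_j| . \tag{2}
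$$
Later work has brought the Gaussian approximation error for bounded vectors down to the order $(\log^3p/n)^{1/2}$, with no restriction on the covariance [6, 20, 21].

That order is sharp for the Gaussian approximation, but this says nothing about other procedures. In classical problems, studentization, Edgeworth correction and bootstrap iteration improve the normal approximation by powers of $n$. One may hope that they also improve the coverage of (1), and extend its validity beyond $\log p=o(n^{1/3})$.

Our main result is that neither improvement is possible uniformly over bounded laws. Consider laws with coordinates bounded by $B$, variances of order one, and expected Gaussian maximum at most $a$. Over this model, for large $n$ and $p$, the minimax risk is at least a constant times
$$
\min\Big\{1,\ a\cdot\frac{B\log p}{\sqrt n}\Big\}. \tag{3}
$$
For $p\ge n^\gamma$, with $\gamma>0$ fixed, the same bound holds for the coverage error of every critical value satisfying Condition N below. This condition excludes rules such as tossing a coin between the empty band and the whole space. The bound is a displacement $B\log p/\sqrt n$ multiplied by the constant in (2). Thus the product structure of the bounds in [4] is forced by the problem itself.

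The reason is that $c_P(\alpha)$ depends on support points that the sample does not contain. We place about $\log p$ atoms of mass of order $1/n$ in $\mathbb R^p$, so that only a small fraction of them is observed. Under one law, some coordinate aligns the unobserved atoms against the observed ones. Under another, the coordinates form an error-correcting code, which prevents this alignment. The two samples agree up to a relabeling of coordinates, yet the two statistics differ by the displacement in (3).

### 1.1. Related references

Hall [10] showed that the bootstrap improves on the extreme value approximation for kernel estimators. The high-dimensional theory was developed in [3, 4, 5], among many other papers. Deng and Zhang [7] studied bootstraps that match third moments. Koike [13] proved second-order accuracy of a double bootstrap when the covariance is invertible and the summands have Stein kernels. Fan, Hall and Yao [8] reached $\log p=o(n^{1/2})$ for bootstrap calibration of individual $t$-tests.

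The negative results in this literature that we know of concern a specified approximation. Examples are the Gaussian lower bounds in [9, 12] and, in one dimension, Singh's lattice example for the bootstrap [17]. Lower bounds over general procedures are classical for a scalar mean under weak moment assumptions [2, 11]. They are also classical for adaptive intervals, where the obstacle is bias [16]. Our laws are bounded and our estimators are unbiased.

Comparing priors with matching moments is an established method for nonsmooth functionals and unseen-species problems [14, 18, 19]. Lemma 2.1 is the standard construction of limited independence from a linear code [1], with the Gilbert–Varshamov existence argument. We use these ideas to bound the accuracy of critical values.

### 1.2. Organization of the paper

Section 2 constructs the two laws. Section 3 contains the main lower bounds, and Section 4 treats classes of sets. All proofs are in the Appendix.

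### 1.3. Notation

The constants $c,C>0$ may change from line to line. We write $x_+=x\vee0$ and $x_-=(-x)\vee0$, and set $0/0=0$. The length of a set $A\subset\mathbb R$ is $|A|$. Binomial coefficients vanish outside their usual range. A fair sign is a uniform random element of $\{-1,1\}$. Sections 2 and 3 apply to both choices of $w_j$ unless stated otherwise.

## 2. Laws that a sample cannot distinguish

Let $\mathcal V_1$ be the list of all $2^M$ vectors in $\{-1,1\}^M$. We need a second list that agrees with it on every small set of positions.

**Lemma 2.1 (A balanced code).** *For all large $M$ there is a list $\mathcal V_0$ of $2^M$ vectors in $\{-1,1\}^M$, with repetitions, that is closed under negation and satisfies:*

1. *on any set of at most $M/100$ positions, all sign patterns occur equally often;*
2. *each $v\in\mathcal V_0$ either equals $\pm(1,\dots,1)$ or satisfies $|\sum_iv_i|\le M/2$.*

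Fix $\lambda\in(0,10^{-3}]$ and parameters $b,s$ with
$$
b\ge1,\qquad1\le s\le M^{1/2},\qquad\rho:=\frac{bsM}{\sqrt n}\le M^{1/8}. \tag{4}
$$
Put $J=\lceil e^{s^2}\rceil$. For $l=1,\dots,n$, take the following variables, all independent:

- fair signs $\xi_{l1},\dots,\xi_{lJ}$;
- a sign $\xi_{l0}$ with mean $\vartheta/\sqrt n$;
- an index $I_l\in\{0,\dots,M\}$ with $\mathrm P(I_l=i)=\lambda/n$ for $i\ge1$.

Call this collection $\omega$, and its law $Q_\vartheta$. For $k=0,1$, define
$$
X^{(k)}_{l,(r,v)}:=\xi_{lr}+\frac{\xi_{l0}}s+b\,v_{I_l},\qquad1\le r\le J,\quad v\in\mathcal V_k, \tag{5}
$$
with the convention $v_0=0$. Let $P_{k,\vartheta}$ be the law of one such vector in $\mathbb R^{J2^M}$.

The three terms have separate roles. The first concentrates the maximum at scale $1/s$. The second keeps the statistic from being predictable from the data. The third carries the hidden displacement.

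Write
$$
W_r=n^{-1/2}\sum_l\xi_{lr},\qquad N_i=\#\{l:I_l=i\},\qquad m=\sum_{i=1}^MN_i .
$$
Under $P_{k,\vartheta}$, the statistic $T_n$ equals
$$
T_k(\vartheta):=\max_{r\le J,\ v\in\mathcal V_k}\frac1{w_{r,v}}\bigg|W_r+\frac{W_0-\vartheta}s+\frac b{\sqrt n}\sum_{i=1}^Mv_i(N_i-\lambda)\bigg| . \tag{6}
$$
The weights $w_{r,v}$ depend on $\omega$ only. Every vector of $\mathcal V_0$ occurs in $\mathcal V_1$, so $T_0(\vartheta)\le T_1(\vartheta)$ always.

**Lemma 2.2 (Identical samples).** *Apply one uniform random permutation, independent of $\omega$, to the coordinates of all observations. Given any $\omega$ with $m\le M/100$, the permuted sample has the same conditional law for $k=0$ and $k=1$. Moreover,*
$$
Q_\vartheta(m>M/100)\le\delta:=(100e\lambda)^{M/100}.
$$

**Theorem 2.1 (Separation of the statistics).** *For each $\eta\in(0,1)$ there is $K=K(\eta)\ge1$ such that the following holds whenever $M\ge M_0(\lambda,\eta)$ and (4) is satisfied. There are a number $t_0$ and an event $\Omega$, neither depending on $\vartheta$, with $Q_\vartheta(\Omega)\ge1-\eta$ for $|\vartheta|\le1$. On $\Omega$ we have $|W_0|\le K$ and:*

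1. *the function $T_0(\cdot)$ is Lipschitz with constant $2/s$;*
2. *$|T_0(\vartheta)-t_0|\le5K/s$ for $|\vartheta|\le1$;*
3. *$T_0(13K)\vee T_0(-13K)>t_0+5K/s$;*
4. *$T_1(\vartheta)\ge T_0(\vartheta)+\Delta$ for $|\vartheta|\le13K$, where $\Delta:=\lambda\rho/(8s)$.*

## 3. Lower bounds for arbitrary critical values

### 3.1. Main result

Let $\mathcal P(p,B)$ be the set of laws on $[-B,B]^p$ whose variances $\sigma_j^2$ lie in $[1,3]$. Let $\mathcal P(p,B,a)$ be the subset on which
$$
\mathrm E\max_j|G_j|/\sigma_j\le a,
$$
where $G$ is centered Gaussian with the covariance of $P$. The two models coincide when $a=\sqrt{2\log2p}$.

A lower bound on coverage error needs some restriction on $\hat c$. The rule that returns $+\infty$ with probability $1-\alpha$, and $-\infty$ otherwise, has no coverage error at all. We use the following condition.

**Condition N (Nontriviality).** For some $\epsilon\in(0,1-\alpha)$,
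$$
\inf_{P\in\mathcal P}\mathrm P_P\big(\hat c\le c_P(\epsilon)\big)\ge\alpha+\epsilon .
$$

For $\alpha=0.05$, it is enough that $\hat c$ lies below the true $0.999$-quantile with probability $0.051$. If $\hat c$ is the $(1-\alpha)$-quantile of a uniformly consistent estimator of $F_P$, the condition holds for large $n$.

**Theorem 3.1 (Minimax lower bounds).** *Let $B\ge3$ and $5\le a\le\sqrt{2\log2p}$. Put $\mathcal P=\mathcal P(p,B,a)$ and*
$$
r_n:=\min\{1,\ aB\log p/\sqrt n\}.
$$

*(a) There are absolute constants $c,n_0>0$ such that $\mathcal R_n(\mathcal P)\ge c\,r_n$ whenever $n,p\ge n_0$.*

*(b) Let $\gamma>0$ and $p\ge n^\gamma$. Every critical value satisfying Condition N obeys $\mathrm{CE}(\hat c,\mathcal P)\ge c\,r_n$ for $n\ge n_0$, where $c,n_0>0$ depend only on $\gamma$ and $\epsilon$.*

In particular, the coverage error cannot be $o(n^{-1/2})$ under the assumptions of (b). This includes studentized, iterated and Edgeworth-corrected critical values. The proof uses only coordinate permutations of the laws (5), so the bounds persist if the statistician is given this family in advance.

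When the untruncated bound diverges, the failure is complete.

**Theorem 3.2 (Breakdown of all procedures).** *Let $\mathcal P_n=\mathcal P(p_n,B_n)$, where $p_n\to\infty$, $B_n\ge3$ and $B_n^2\log^3p_n/n\to\infty$. Then:*

1. *$\mathcal R_n(\mathcal P_n)\to1/2$;*
2. *every asymptotically honest $\hat c$ satisfies, for every $\epsilon\in(0,1)$,*
$$
\liminf_{n\to\infty}\sup_{P\in\mathcal P_n}\mathrm P_P\big(\hat c>c_P(\epsilon)\big)\ge1-\alpha .
$$

The first conclusion says that the constant $\hat F\equiv1/2$ is asymptotically minimax. The second says that, under some laws, an honest critical value exceeds any prescribed quantile of $T_n$ about as often as the coin-tossing rule does.

### 3.2. The exact range of estimability

The recent preprints [6, 21] establish Gaussian approximation for bounded vectors with arbitrary covariance. We need only the following qualitative form, and only for the sufficiency half of Corollary 3.1.

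**Condition GA (Gaussian approximation).** For each fixed $B$, if $\log p=o(n^{1/3})$, then
$$
\mathrm P_P\big(\sqrt n(\bar X-\mu)\in A\big)-\mathrm P(G\in A)\to0
$$
uniformly over $P\in\mathcal P(p,B)$ and over rectangles $A$ with sides parallel to the axes.

**Corollary 3.1 (The threshold).** *Fix $B\ge3$. If $\mathcal R_n(\mathcal P(p_n,B))\to0$, then $\log p_n=o(n^{1/3})$. Given Condition GA, the converse holds for $w_j\equiv1$.*

**Comment 3.1 (Scope).** A class of $p$ functions bounded by $B\le\sqrt n$ satisfies Condition VC of [4] with complexity $K_n\asymp\log(np)$. Theorem 3.1 therefore limits what any procedure can achieve from that condition alone.

The least favorable laws have many nearly identical coordinates. The theorem makes no claim about well-conditioned covariances, about a particular kernel estimator over a Hölder class, or about bands of a shape other than (1). We also do not prove a matching upper bound for the coverage error.

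## 4. Lower bounds for classes of sets

The function class in Section 2 was designed for the lower bound. We now show that a similar obstruction occurs in prescribed classes, at the cost of a factor $\sqrt{\log n}$. Throughout this section the statistic is unstudentized.

For a class $\mathcal A$ of measurable sets and the empirical measure $\mathbb P_n$, let
$$
T_n=\sqrt n\sup_{A\in\mathcal A}|\mathbb P_n(A)-P(A)| .
$$
The class *shatters* a finite set if it picks out every subset of it.

**Theorem 4.1 (Every large class of sets).** *Suppose $\mathcal A_n$ shatters a set of $V_n$ points, with $V_n/\sqrt{n\log n}\to\infty$. Let $\mathcal P_n$ consist of the laws on these points that have two atoms of mass at least $1/4$. Then both conclusions of Theorem 3.2 hold.*

The theorem covers total variation confidence sets for a multinomial law with $V_n$ cells. It also covers bands over the half-spaces of $\mathbb R^{d}$ when $d/\sqrt{n\log n}\to\infty$. The two large atoms rule out the explanation that all variances are small.

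The obstruction to second-order accuracy is already present in dimension two.

**Theorem 4.2 (Two proportions).** *Let $\mathcal P$ consist of the laws on $\{0,1\}^2$ with both means in $[1/4,3/4]$, and let $w_j\equiv1$. For each $K\ge1$ there are $c,n_0>0$ such that every critical value with values in $[1/K,K]$ satisfies*
$$
\mathrm{CE}(\hat c,\mathcal P)\ge\frac c{\sqrt{n\log n}},\qquad n\ge n_0 .
$$

The proof uses only the points $(1,1)$, $(0,1)$ and $(0,0)$. In that order, $T_n$ is the Kolmogorov–Smirnov statistic. So the same bound holds for Kolmogorov–Smirnov bands when the distribution function may have jumps. We do not know whether the logarithmic factors in this section are sharp.

## Appendix A: Some technical tools

**Lemma A.1 (Maxima of sign sums).** *Let $1\le s^2\le n$ and $J=\lceil e^{s^2}\rceil$. Let $R=\max_{1\le r\le J}|W_r|$, where the $W_r$ are independent normalized sums of $n$ fair signs. There is $t=t(n,s)$ such that $\mathrm P(|R-t|>K/s)\to0$ as $K\to\infty$, uniformly in $n$ and $s$.*

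*Proof.* If $s^2<3$, then $J\le21$. Take $t=0$ and use Chebyshev's inequality.

Now let $s^2\ge3$. Put $\bar F(x)=\mathrm P(|W_1|>x)$ and $t=\inf\{x:\bar F(x)\le1/J\}$.

Split the signs into $q=\lfloor s^2/3\rfloor$ blocks, each of length at least $n/(2q)$. By the Paley–Zygmund inequality and symmetry, each block sum is at least half the square root of its length with probability at least $3/32$. Hence
$$
\mathrm P(W_1\ge\sqrt{q/8})\ge(3/32)^q>e^{-s^2}\ge1/J,
$$
and so $t\ge\sqrt{q/8}\ge s/7$.

Let $S=\sqrt nW_1$. For $j\ge0$ in its support,
$$
\frac{\mathrm P(S=j+2)}{\mathrm P(S=j)}=\frac{n-j}{n+j+2}\le e^{-j/n}.
$$
Summing over $j>x\sqrt n$ gives $\bar F(x+2/\sqrt n)\le e^{-x/\sqrt n}\bar F(x)$. Iterating, and using $\bar F(x)=0$ for $x\ge\sqrt n$, we obtain
$$
\bar F(x+y)\le e^{1-xy/2}\bar F(x),\qquad x,y\ge0 .
$$
It follows that $\mathrm P(R>t+y)\le J\bar F(t+y)\le e^{1-ty/2}$.

For $0<y\le t$, the same inequality gives
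$$
\bar F(t-y/2)\ge e^{ty/16-1}\bar F(t-y/4)\ge e^{ty/16-1}/J .
$$
By independence, $\mathrm P(R<t-y)\le\exp(-e^{ty/16-1})$. This is also true for $y>t$. Take $y=K/s$, so that $ty\ge K/7$. ∎

**Lemma A.2 (Two priors).** *Consider two priors on $\mathcal P_n$, and let $\mathrm P_0,\mathrm P_1$ be the resulting joint laws of $P$ and the data. Suppose the two marginal laws of the data are at total variation distance $o(1)$. Suppose also that $\mathrm P_0(T_n\le u_n)\to1$ and $\mathrm P_1(T_n\le u_n)\to0$ for some numbers $u_n$. Then both conclusions of Theorem 3.2 hold.*

*Proof.* The variable $F_P(u_n)$ tends in probability to one under the first prior and to zero under the second. For any $\hat F$, the two average risks therefore sum to at least $1-o(1)$. The constant $1/2$ has risk at most $1/2$. This proves the first conclusion.

Honesty gives $\mathrm P_1(\hat c>u_n)\ge1-\alpha-o(1)$, and this transfers to $\mathrm P_0$. Under the first prior, $c_P(\epsilon)\le u_n$ with probability tending to one. This proves the second conclusion. ∎

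## Appendix B: Proofs for Section 2

**Proof of Lemma 2.1.** Put $d=\lfloor M/8\rfloor$ and draw $z_1,\dots,z_M$ independently and uniformly from $\mathbb F_2^d$. For $u\in\mathbb F_2^d$, let $v^u_i=(-1)^{u\cdot z_i}$.

For $u\ne0$, the entries of $v^u$ are independent fair signs. By Hoeffding's inequality, the probability that $|\sum_iv_i^u|>M/2$ for some $u\ne0$ is at most $2^{d+1}e^{-M/8}$. The probability that some nonempty set of at most $M/100$ of the $z_i$ sums to zero is at most $(100e)^{M/100}2^{-d}$.

Both bounds tend to zero, so we may fix $z_i$ for which neither event occurs. Any $M/100$ or fewer of the $z_i$ are then linearly independent. The corresponding entries of $v^u$ are therefore uniform when $u$ is uniform. List each of $v^u$ and $-v^u$ exactly $2^{M-d-1}$ times for each $u$. ∎

**Proof of Lemma 2.2.** Let $S=\{i\ge1:N_i\ge1\}$, which has at most $m$ elements. The data column indexed by $(r,v)$ depends on $v$ only through its restriction to $S$. If $m\le M/100$, each restriction occurs equally often in $\mathcal V_0$ and $\mathcal V_1$. The two data matrices then have the same multiset of columns, which proves the first claim.

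The variable $m$ is binomial with mean $\lambda M$. The second claim is the Chernoff bound $\mathrm P(m\ge x)\le(e\,\mathrm Em/x)^x$. ∎

**Proof of Theorem 2.1.** Define
$$
H_k=\max_{v\in\mathcal V_k}\sum_iv_i(N_i-\lambda),\qquad R=\max_{r\ge1}|W_r|,\qquad R'=\max_{r\ge1}\Big|n^{-1/2}\sum_l\xi_{lr}\xi_{l0}\Big| .
$$

*Step 1: the event $\Omega$.* Take $t$ from Lemma A.1. Let $\Omega$ be the event that
$$
\begin{gathered}
|W_0|\le K,\qquad R\vee R'\le Ks,\qquad|R-t|\le K/s,\\
|H_0-\mathrm EH_0|\le K\sqrt M,\qquad\lambda M/2\le m\le2\lambda M .
\end{gathered}
$$
For $|\vartheta|\le1$, the first requirement fails with probability at most $(K-1)^{-2}$. The products $\xi_{lr}\xi_{l0}$ are fair signs, so Hoeffding's inequality bounds the failure probability of the second by $4Je^{-K^2s^2/2}$. Lemma A.1 handles the third.

Replacing $I_l$ by an independent copy changes $H_0$ by at most $2$, and changes it with probability at most $2\lambda M/n$. The Efron–Stein inequality gives $\operatorname{Var}H_0\le4\lambda M$, which handles the fourth requirement. The fifth fails with probability at most $4/(\lambda M)$.

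Choosing $K=K(\eta)$ and then $M_0$ gives $Q_\vartheta(\Omega)\ge1-\eta$. From now on we work on $\Omega$, with $|\vartheta|\le13K$. The constant $C$ depends only on $K$, and $M_0$ is increased as needed.

*Step 2: the hidden displacement.* Since $N_i$ is a nonnegative integer, $|N_i-\lambda|\ge(1-2\lambda)N_i+\lambda$. Hence
$$
H_1=\sum_i|N_i-\lambda|\ge(1-2\lambda)m+\lambda M .
$$
Lemma 2.1 gives
$$
H_0\le\max\{m+\lambda M/2,\ |m-\lambda M|\}=m+\lambda M/2 .
$$
Therefore
$$
H_1-H_0\ge\lambda M/2-4\lambda^2M\ge\lambda M/4 . \tag{7}
$$

*Step 3: the weights.* Put $\sigma_*=1$ in the unstudentized case and $\sigma_*=(1+s^{-2})^{1/2}$ otherwise. We claim that, for all $r,v,v'$,
$$
|w_{r,v}-\sigma_*|\le\frac C{M^{3/8}s^2},\qquad|w_{r,v}-w_{r,v'}|\le\frac{CbM}n . \tag{8}
$$
Only the studentized case needs proof. The sample variance of $\xi_{lr}+\xi_{l0}/s$ is
$$
\sigma_*^2+\frac2{sn}\sum_l\xi_{lr}\xi_{l0}-\frac{(W_r+W_0/s)^2}n ,
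$$
which is within $C(n^{-1/2}+s^2/n)$ of $\sigma_*^2$. Its sample covariance with $v_{I_l}$ is at most $4m/n$ in absolute value. The sample variance of $v_{I_l}$ is $m/n-\bar v^2$, where $\bar v=n^{-1}\sum_lv_{I_l}$ satisfies $|\bar v|\le m/n$.

By (4), $\sqrt n\ge bsM^{7/8}\ge s^2M^{3/8}$. In particular, $bM\le n$, and each of $n^{-1/2}$, $s^2/n$ and $b^2M/n$ is at most $M^{-3/8}s^{-2}$. These estimates give (8).

For large $M$, all weights lie in $[1/2,3/2]$. Assertion 1 now follows from (6).

*Step 4: the location of $T_0$.* Every numerator in (6) is at most
$$
Ks+14K+\rho/s\le CsM^{1/8}. \tag{9}
$$
Because $\mathcal V_0$ is closed under negation, the largest numerator for $k=0$ is
$$
U(\vartheta)=\max_r\big|W_r+(W_0-\vartheta)/s\big|+bH_0/\sqrt n .
$$
By (8) and (9), $|T_0(\vartheta)-U(\vartheta)/\sigma_*|\le1/s$ for large $M$.

Set $t_0=(t+b\,\mathrm EH_0/\sqrt n)/\sigma_*$. Note that $b\sqrt{M/n}=\rho/(s\sqrt M)\le1/s$. For $|\vartheta|\le1$ we obtain $|U(\vartheta)-\sigma_*t_0|\le4K/s$, which gives assertion 2.

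For one of the two values $\vartheta=\pm13K$, the first term of $U(\vartheta)$ is at least $R+12K/s$. For that value, $U(\vartheta)\ge\sigma_*t_0+10K/s$. Since $\sigma_*\le\sqrt2$, assertion 3 follows.

*Step 5: the gap.* Let $(r,v)$ attain $T_0(\vartheta)$. Choose $v'\in\mathcal V_1$ to maximize the numerator for this $r$. By (7), the numerator increases by at least $b\lambda M/(4\sqrt n)=\lambda\rho/(4s)$. Using (8) and (9) for the change in the denominator,
$$
T_1(\vartheta)-T_0(\vartheta)\ge\frac{\lambda\rho}{6s}-CsM^{1/8}\frac{bM}n\ge\frac\rho s\Big(\frac\lambda6-CM^{-3/4}\Big).
$$
This is at least $\Delta$ for large $M$. ∎

## Appendix C: Proofs for Section 3

We first place the laws (5) in the model. Suppose
$$
b\le B/3,\qquad M\le\tfrac12\log p,\qquad s^2\le\tfrac14\log p . \tag{10}
$$
Then $J2^M\le p$ for large $p$. After permuting the coordinates, we repeat the first one until the dimension is $p$. This changes neither $T_n$ nor the conclusion of Lemma 2.2.

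The coordinates are bounded by $2+b\le B$. Their variances lie between $1$ and $2+b^2\lambda M/n\le3$. The three terms of (5) are independent, so the associated Gaussian vector satisfies
$$
\mathrm E\max_j|G_j|/\sigma_j\le\sqrt{2\log2J}+1+bM/\sqrt n .
$$
The right side is at most $5s$ when $\rho\le1$.

**Proof of Theorem 3.1.** Choose, in this order,
$$
M=\big\lfloor\tfrac12\log p\big\rfloor\wedge\lfloor\sqrt n\rfloor,\qquad s=\frac a5\wedge\frac{\sqrt n}M,\qquad b=\frac B3\wedge\frac{\sqrt n}{sM}.
$$
Then $b,s\ge1$ and $s^2\le a^2/25\le\frac14\log p$. Also $s^2\le M$ for large $n,p$, since $s\le2$ when $M=\lfloor\sqrt n\rfloor$. Thus (4) and (10) hold, and
$$
(r_n/45)\vee n^{-1/2}\le\rho\le1 . \tag{11}
$$
All the permuted laws belong to $\mathcal P(p,B,a)$.

*Part (a).* Take $\lambda=10^{-3}$, $\eta=1/2$ and $\vartheta=0$. Let $F_k$ be the distribution function of $T_k(0)$. It is unaffected by permutations of the coordinates. Since $T_0\le T_1$,
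$$
F_0(x)-F_1(x)=Q_0\big(T_0(0)\le x<T_1(0)\big).
$$
By assertions 2 and 4 of Theorem 2.1, the integral of this function over $[t_0-5K/s,\ t_0+6K/s]$ is at least $\Delta/2$. Hence $\|F_0-F_1\|_\infty\ge\lambda\rho/(176K)$.

By Lemma 2.2, the two laws of the randomly permuted data are within $\delta$ in total variation. The two average risks of any $\hat F$ therefore sum to at least $(1-\delta)\|F_0-F_1\|_\infty$. Now use (11) and $\delta\le1/2$.

*Part (b).* Write $\mathrm{CE}=\mathrm{CE}(\hat c,\mathcal P)$. We may assume $\mathrm{CE}\le\epsilon/4$. For large $n$ we have $M\ge(\gamma/3)\log n$, so we can fix $\lambda=\lambda(\gamma)$ with $\delta\le1/n$. Apply Theorem 2.1 with $\eta=\epsilon/4$.

Extend $Q_\vartheta$ to the joint law of $\omega$ and $\hat c$, where $\hat c$ is computed from the randomly permuted sample with $k=0$. The conditional law of $\hat c$ given $\omega$ does not depend on $\vartheta$.

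The average coverage for $k=0$ is $Q_\vartheta(T_0(\vartheta)\le\hat c)$. By Lemma 2.2, the average coverage for $k=1$ is within $\delta$ of $Q_\vartheta(T_1(\vartheta)\le\hat c)$. Hence
$$
Q_\vartheta\big(T_0(\vartheta)\le\hat c<T_1(\vartheta)\big)\le2\,\mathrm{CE}+\delta,\qquad|\vartheta|\le13K . \tag{12}
$$
We bound the integral of the left side from below.

Put $u=t_0+5K/s$ and $E=\Omega\cap\{\hat c\le u\}$. For $|\vartheta|\le1$, assertion 2 shows that the $(1-\epsilon)$-quantile of $T_0(\vartheta)$ is at most $u$. Condition N then gives
$$
Q_\vartheta\big(E\cap\{T_0(\vartheta)\le\hat c\}\big)\ge(1-\alpha-\mathrm{CE})+(\alpha+\epsilon)-1-\eta\ge\epsilon/2 . \tag{13}
$$
With $\theta=\vartheta/\sqrt n$, the log-likelihood ratio is
$$
\log\frac{dQ_\vartheta}{dQ_0}=\frac n2\log(1-\theta^2)+\frac{\sqrt nW_0}2\log\frac{1+\theta}{1-\theta}.
$$
On $\Omega$, for $|\vartheta|\le13K\le\sqrt n/2$, its absolute value is at most $\vartheta^2+2K|\vartheta|\le200K^2$. Put $\Lambda=e^{200K^2}$.

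Define the random sets
$$
A=\{|\vartheta|\le1:T_0(\vartheta)\le\hat c\},\qquad A'=\{|\vartheta|\le13K:T_0(\vartheta)\le\hat c<T_1(\vartheta)\}.
$$
Integrating (13) over $[-1,1]$ gives $\mathrm E_{Q_0}[1_E|A|]\ge\epsilon/\Lambda$.

On $E$, there are two cases.

- If $T_0>\hat c-\Delta$ throughout $A$, then $A\subset A'$ by assertion 4.
- Otherwise $T_0$ takes a value at most $\hat c-\Delta$. By assertion 3 it also takes a value above $\hat c$ on $[-13K,13K]$. By assertion 1, the part of this interval on which $\hat c-\Delta<T_0\le\hat c$ has length at least $s\Delta/2=\lambda\rho/16$. That part is contained in $A'$ by assertion 4.

Since $|A|\le2$, both cases give $|A'|\ge\lambda\rho|A|/32$. Integrating (12), we conclude that
$$
26K(2\,\mathrm{CE}+\delta)\ge\frac{\mathrm E_{Q_0}[1_E|A'|]}\Lambda\ge\frac{\lambda\epsilon\rho}{32\Lambda^2}.
$$
As $\delta\le1/n$, the result follows from (11). ∎

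**Proof of Theorem 3.2.** Take $M$ as above, $\lambda=10^{-3}$ and $\vartheta=0$. Let $(b,s)$ range over $[1,B_n/3]\times[1,\sqrt{M/2}]$, so that (10) holds.

The smallest value of $\rho$ on this range is at most one, and the largest tends to infinity. By continuity we can choose $(b,s)$ with $\rho\to\infty$ and $\rho\le M^{1/8}$.

For each fixed $\eta$, eventually $\Delta>10K/s$. Theorem 2.1 then gives $T_0(0)\le t_0+5K/s<T_1(0)$ with probability at least $1-\eta$. Let $\eta$ tend to zero sufficiently slowly. Lemmas 2.2 and A.2 complete the proof. ∎

**Proof of Corollary 3.1.** Necessity follows from Theorem 3.1(a) with $a=\sqrt{2\log2p_n}$, applied along any subsequence on which $\log^3p_n/n$ is bounded away from zero.

For sufficiency, let $n'=\lfloor n/2\rfloor$ and $Y_l=(X_{2l-1}-X_{2l})/\sqrt2$. With independent fair signs $\varepsilon_l$, let $\hat F$ be the conditional distribution function, given the data, of
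$$
\max_j\Big|n'^{-1/2}\sum_{l\le n'}\varepsilon_lY_{lj}\Big| .
$$
Let $F_G$ be the distribution function of $\max_j|G_j|$, and let $\varepsilon'_l$ be a second independent set of fair signs.

The vector $(\varepsilon_lY_l,\varepsilon_l'Y_l)$ has mean zero and a law in $\mathcal P(2p,2B)$. Its covariance is that of two independent copies of $G$. Condition GA gives
$$
\mathrm E\hat F(x)=F_G(x)+o(1),\qquad\mathrm E\hat F(x)^2=F_G(x)^2+o(1),
$$
uniformly in $x$ and $P$. Thus $\mathrm E(\hat F(x)-F_G(x))^2\to0$ uniformly.

Apply this on a finite grid of quantiles of the continuous function $F_G$. Monotonicity yields $\mathrm E\|\hat F-F_G\|_\infty\to0$ uniformly in $P$. Finally, $\|F_P-F_G\|_\infty\to0$ uniformly by Condition GA. ∎

## Appendix D: Proofs for Section 4

Both proofs replace the code of Lemma 2.1 by a single parity constraint. Put $D=2\lceil24\log n\rceil$.

A *cell* consists of $D$ latent atoms, each of probability $1/(2n)$, together with a label $y\in\{0,1\}^D$. Atom $i$ is observed as the cell's left point if $y_i=1$, and as its right point otherwise. Under prior $k\in\{0,1\}$, the label is uniform subject to $\sum_iy_i\equiv k\pmod2$.

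Let $N_i$ be the number of observations falling on atom $i$. The centered count of the left point is
$$
Y=\sum_{i=1}^Dy_i(N_i-1/2).
$$
Let $\mathcal H$ record the latent atom or other support point of every observation, and the labels of the atoms that were visited. The data are a function of $\mathcal H$.

Let $\mathcal G=\{\sum_iN_i\le3D/4\}$. The Chernoff bound gives $\mathrm P(\mathcal G^c)\le e^{-D/24}\le n^{-2}$. On $\mathcal G$ some atom is unvisited, so the visited labels are independent and uniform under both priors.

**Lemma D.1 (Effect of the parity).** *On $\mathcal G$, for large $n$,*
$$
\mathrm E_1[Y_\pm\mid\mathcal H]-\mathrm E_0[Y_\pm\mid\mathcal H]=g,
$$
*with the same $g\ge0$ for both signs. Moreover, $g\ge c/\sqrt D$ on a subevent of $\mathcal G$ of probability at least $3/4-n^{-2}$, where $c>0$ is absolute.*

*Proof.* Let $U\ge D/4$ be the number of unvisited atoms, and let $Z$ be the sum of their labels. Put $z=\sum_{i:N_i\ge1}y_i(2N_i-1)$, so that $2Y=z-Z$.

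Under prior $k$, given $\mathcal H$, the variable $Z$ is $\mathrm{Bin}(U,1/2)$ conditioned on $Z-z\equiv k\pmod2$. For any function $h$,
$$
\sum_j(-1)^j\binom Ujh(j)=\sum_j(-1)^j\binom{U-2}j\{h(j+2)-2h(j+1)+h(j)\}.
$$
For $h(j)=(j-z)_+/2$ and for $h(j)=(z-j)_+/2$, the expression in braces is $\frac121\{j=z-1\}$. The first claim follows with
$$
g=2^{-U}\binom{U-2}{z-1}.
$$
For the second claim we may treat all labels as independent and uniform, since this does not change their visited part on $\mathcal G$. We have
$$
z-U/2=\sum_i(N_i-1/2)+\sum_{i:N_i\ge1}(y_i-1/2)(2N_i-1).
$$
The two sums are centered and uncorrelated, and each has variance at most $D/2$. Hence $|z-U/2|\le2\sqrt D$ with probability at least $3/4$. When this occurs on $\mathcal G$, Stirling's formula gives $g\ge c/\sqrt D$. ∎

**Proof of Theorem 4.1.** Use
$$
M=\lfloor(V_n-2)/2\rfloor\wedge\lfloor n/D\rfloor
$$
cells with independent labels, placed on distinct pairs of shattered points. Their total mass is at most $1/2$. Divide the remaining mass equally between two further shattered points.

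The two marginal laws of the data are within $Mn^{-2}$ in total variation. Since the support is shattered,
$$
T_n=\frac1{2\sqrt n}\sum_x\big|n\mathbb P_n\{x\}-nP\{x\}\big| .
$$
Lemma D.1 and the bound $|Y|\le n+D$ give $\mathrm E_1|Y|-\mathrm E_0|Y|\ge c/\sqrt D$ for large $n$. The same holds for the right point of each cell, because $D$ is even and complementing the label preserves its parity. The two large atoms contribute equally under both priors. Consequently,
$$
\mathrm E_1T_n-\mathrm E_0T_n\ge\frac{cM}{\sqrt{nD}}\to\infty .
$$
Given $P$, changing one observation changes $T_n$ by at most $n^{-1/2}$. The Efron–Stein inequality gives $\operatorname{Var}(T_n\mid P)\le1/2$.

Up to an additive constant, $\mathrm E[T_n\mid P]$ is a sum of $M$ independent terms, each in $[0,\sqrt{D/(2n)}]$. Its variance is at most $MD/(2n)\le1/2$. Thus $\operatorname{Var}T_n\le1$ under each prior. Apply Lemma A.2 with $u_n$ equal to the midpoint of the two means. ∎

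**Proof of Theorem 4.2.** Use one cell, with left point $(0,1)$ and right point $(0,0)$. Put $q=(1-D/(2n))/2$. Outside the cell, assign mass $q+\vartheta/\sqrt n$ to $(1,1)$ and mass $q-\vartheta/\sqrt n$ to $(0,0)$, where $|\vartheta|\le K+3$. These laws belong to $\mathcal P$ for large $n$.

Let $n_+$ and $n_-$ be the counts of these last two outcomes. Set $W=(n_+-nq)/\sqrt n$ and $W'=(n_+-n_-)/\sqrt n$. Then
$$
T_n=|W-\vartheta|\vee|W-\vartheta+Y/\sqrt n| .
$$
The likelihood ratio with respect to $\vartheta=0$ is
$$
\ell(\vartheta)=\Big(1+\frac\vartheta{q\sqrt n}\Big)^{n_+}\Big(1-\frac\vartheta{q\sqrt n}\Big)^{n_-}.
$$
On the stated range, $|\log\ell|+|(\log\ell)'|\le C(1+|W'|)$. Here and below, constants may depend on $K$.

Let $\psi(\vartheta)=1\wedge(K+3-|\vartheta|)_+$ and $f=\psi\ell$, extended by zero. The Lipschitz constant of $f$ is at most $Ce^{C|W'|}$. By Hoeffding's inequality, this has bounded expectation at $\vartheta=0$.

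Let $\Gamma_k$ be the integral against $\psi(\vartheta)\,d\vartheta$ of the average coverage under prior $k$. Then
$$
|\Gamma_0-\Gamma_1|\le C\,\mathrm{CE}(\hat c,\mathcal P).
$$
The event $\mathcal G^c$ contributes $O(n^{-2})$ to each $\Gamma_k$, because its probability does not depend on $\vartheta$.

On $\mathcal G$ we have $|Y|\le2D$, so $|Y|/\sqrt n\le2\hat c$ for large $n$. The set of $\vartheta$ with $T_n\le\hat c$ is then the interval
$$
\big[W-\hat c+Y_+/\sqrt n,\ \ W+\hat c-Y_-/\sqrt n\big].
$$
The integral of $f$ over this interval equals
$$
\int_{W-\hat c}^{W+\hat c}f-\frac{f(W-\hat c)Y_++f(W+\hat c)Y_-}{\sqrt n}+O\Big(\frac{D^2e^{C|W'|}}n\Big).
$$
The quantities $f$, $W$ and $\hat c$ are determined by $\mathcal H$ and the auxiliary randomness. On $\mathcal G$ these have the same law under both priors. Taking expectations at $\vartheta=0$ and using Lemma D.1, we get
$$
\Gamma_0-\Gamma_1=\frac1{\sqrt n}\,\mathrm E\big[1_{\mathcal G}\,g\,\{f(W-\hat c)+f(W+\hat c)\}\big]+O(D^2/n).
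$$
The integrand is nonnegative. With probability at least $3/4-1/9-n^{-2}$, the event $\mathcal G$ occurs together with $g\ge c/\sqrt D$ and $|W'|\le3$.

On this event $|W|\le2$ for large $n$, so $\psi(W\pm\hat c)=1$ and $f(W\pm\hat c)\ge c$. Hence
$$
\Gamma_0-\Gamma_1\ge\frac c{\sqrt{nD}}-\frac{CD^2}n ,
$$
which proves the theorem. ∎

## References

[1] Alon, N., Babai, L. and Itai, A. (1986). A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms* **7** 567–583.

[2] Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* **27** 1115–1122.

[3] Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* **41** 2786–2819.

[4] Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Anti-concentration and honest, adaptive confidence bands. *Ann. Statist.* **42** 1787–1818.

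[5] Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2022). Improved central limit theorem and bootstrap approximations in high dimensions. *Ann. Statist.* **50** 2562–2586.

[6] Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

[7] Deng, H. and Zhang, C.-H. (2020). Beyond Gaussian approximation: Bootstrap for maxima of sums of independent random vectors. *Ann. Statist.* **48** 3643–3671.

[8] Fan, J., Hall, P. and Yao, Q. (2007). To how many simultaneous hypothesis tests can normal, Student's $t$ or bootstrap calibration be applied? *J. Amer. Statist. Assoc.* **102** 1282–1288.

[9] Fang, X. and Koike, Y. (2021). High-dimensional central limit theorems by Stein's method. *Ann. Appl. Probab.* **31** 1660–1686.

[10] Hall, P. (1991). On convergence rates of suprema. *Probab. Theory Related Fields* **89** 447–455.

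[11] Hall, P. and Jing, B.-Y. (1995). Uniform coverage bounds for confidence intervals and Berry–Esseen theorems for Edgeworth expansion. *Ann. Statist.* **23** 363–375.

[12] Kock, A. B. and Preinerstorfer, D. (2024). A remark on moment-dependent phase transitions in high-dimensional Gaussian approximations. *Statist. Probab. Lett.* **211**.

[13] Koike, Y. (2024). High-dimensional bootstrap and asymptotic expansion. arXiv:2404.05006.

[14] Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113** 221–253.

[15] Li, K.-C. (1989). Honest confidence regions for nonparametric regression. *Ann. Statist.* **17** 1001–1008.

[16] Low, M. G. (1997). On nonparametric confidence intervals. *Ann. Statist.* **25** 2547–2554.

[17] Singh, K. (1981). On the asymptotic accuracy of Efron's bootstrap. *Ann. Statist.* **9** 1187–1195.

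[18] Valiant, G. and Valiant, P. (2011). Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. In *Proc. 43rd ACM Symposium on Theory of Computing* 685–694.

[19] Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory* **62** 3702–3720.

[20] *The optimal rate in the high-dimensional central limit theorem for rectangles* (2026). Preprint, arXiv:2612.19649.

[21] *High-dimensional moderate deviations and Gaussian bootstrap over rectangles* (2026). Preprint, arXiv:2612.11551.
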